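\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Higher order convexity of the median in the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $m(x)$ be the median of the gamma distribution with parameter $x>0$. We prove that $m'''$ has a single zero $\kappa$, with $0.16<\kappa<0.17$, and that $(-1)^nm^{(n)}(x)>0$ for all $n\geq 2$ and $x>(n-2)\kappa$. No smaller constant works for all $n$, and the case $n=2$ is the convexity theorem of Berg and Pedersen. The largest zero of $m^{(n)}$ is asymptotic to a positive multiple of $n$.
\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
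primary 60E05; secondary 26A48, 33B20.

\noindent
Keywords: median, gamma distribution, higher order convexity, complete monotonicity.
\bigskip

\section{Introduction}
For $x>0$, the median $m(x)$ of the gamma distribution is the solution of
\begin{equation}\label{eq:def}
\int_0^{m(x)}e^{-t}t^{x-1}\,dt=\frac12\,\Gamma(x).
\end{equation}
Berg and Pedersen \cite{BP} proved that $0<m'(x)<1$, which is a continuous form of the Chen--Rubin conjecture. Alzer \cite{A} showed that the sequence $m(1),m(2),\ldots$ is convex, and in \cite{BP2} Berg and Pedersen obtained $m''(x)>0$ for all $x>0$.

For higher derivatives, the results we know of are asymptotic. It is observed in \cite{BP} that, for fixed $n\geq2$, the function $m^{(n)}$ is positive near $0$ and has the sign $(-1)^n$ near infinity, but no range is given. Pedersen \cite{P} determined the behaviour of all derivatives at the origin. For recent bounds and approximations for $m$ itself, see Lyon \cite{L}.

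Our main result extends the convexity theorem to every order.

\begin{thm}\label{thm:main}
The function $m'''$ has exactly one zero $\kappa$ in $(0,\infty)$. We have $0.16<\kappa<0.17$ and $m'''>0$ on $(0,\kappa)$. For every integer $n\geq2$,
\begin{equation}\label{eq:main}
(-1)^nm^{(n)}(x)>0\quad\text{for all } x>(n-2)\kappa .
\end{equation}
\end{thm}

The case $n=3$ shows that $\kappa$ is the smallest constant for which (\ref{eq:main}) holds for all $n$. The case $n=2$ is the theorem of \cite{BP2}, which is not used in our proof. We also learn that $m''$ is strictly unimodal. The next result shows that the threshold has to grow linearly with $n$.

\begin{thm}\label{thm:zeros}
For $n\geq3$ the function $m^{(n)}$ has a largest zero $x_n$, and there is a finite number $\tau\geq25/4$ such that $x_n/n\to1/\tau$ as $n\to\infty$. In particular, $m(x)-x+1/3$ is not completely monotonic on any half-line.
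\end{thm}

\section{Proofs}
As in \cite{BP,BP2} we put $\varphi(x)=\log(x/m(x))$. For $t>1$ let $V_-<1<V_+$ be the solutions of $V-\log V=t$, and define
$$
\xi(t)=\frac1{1-V_-}-\frac1{V_+-1}.
$$
We need the following facts from \cite[Propositions 2.2 and 3.1, Lemma 3.4]{BP}.

\begin{prop}\label{prop:BP}
The function $m$ is real analytic. The function $\xi$ extends holomorphically to a neighbourhood of $[1,\infty)$ and is increasing and concave on $[1,\infty)$, with $\xi(1)=2/3$ and $\xi'(1)=8/135$. With $\rho(t)=\xi'(t+1)/2$ we have
\begin{equation}\label{eq:theta}
\int_0^{x\varphi(x)}e^{-t+x(1-e^{-t/x})}\,dt=\theta(x):=\frac13+\int_0^\infty e^{-xt}\rho(t)\,dt .
\end{equation}
\end{prop}

Thus $\rho$ is decreasing and $0\leq\rho\leq4/135$. The function $\theta$ interpolates Ramanujan's sequence; see \cite{K} for its monotonicity properties. Throughout, $G_k$ is a gamma variable with parameter $k$, and $t^-=\max(-t,0)$.

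The theorems rest on two lemmas, which we prove afterwards.

\begin{lemma}\label{lemma:large}
Let $N\geq3$ be an integer and let $x\geq4N/25$. Then $(-1)^km^{(k)}(x)>0$ for $2\leq k\leq N+2$.
\end{lemma}

\begin{lemma}\label{lemma:small}
We have
\begin{enumerate}
\item[(i)] $m''>0$ and $m'''>0$ on $(0,1/7]$;
\item[(ii)] $m'''(0.16)>0$;
\item[(iii)] $m^{(4)}<0$ on $[1/7,0.17]$;
\item[(iv)] $m'''<0$ on $[0.17,0.32]$;
\item[(v)] $m^{(4)}>0$ on $[0.32,0.48]$.
\end{enumerate}
\end{lemma}

{\it Proof of Theorem \ref{thm:main}.}
Lemma \ref{lemma:large} with $N=3$ gives $m''>0$, $m'''<0$ and $m^{(4)}>0$ on $[0.48,\infty)$. By (v) and (iv) it follows that $m^{(4)}>0$ on $[0.32,\infty)$ and $m'''<0$ on $[0.17,\infty)$. By (i)--(iii), $m'''$ has exactly one zero $\kappa$, this zero lies in $(0.16,0.17)$, and $m'''$ is positive to the left of it. Since $\kappa>4/25$, we have proved (\ref{eq:main}) for $n=3$ and $n=4$. For $n\geq5$ it follows from Lemma \ref{lemma:large} with $N=n-2$. Finally, $m''$ increases on $(0,\kappa)$, decreases on $(\kappa,\infty)$, and is positive for small and for large $x$. Hence it is positive everywhere. \hfill $\square$

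\medskip
{\it Proof of Theorem \ref{thm:zeros}.}
We represent $m(x)-x+1/3$ as a Laplace transform and use the idea behind the Post--Widder inversion formula. Consider the relations
\begin{equation}\label{eq:ud}
\int_0^u\exp\left(-t+\frac{1-e^{-tY}}{Y}\right)dt=\Theta,\qquad d=\frac{1-e^{-uY}}{Y}.
\end{equation}
For $\Theta=\theta(x)$ and $Y=1/x$ they give $u=x\varphi(x)$ and $d=x-m(x)$. They also define $d$ as a holomorphic function of $(\Theta,Y)$ near $(1/3,0)$, with
$$
d=\Theta-(\Theta^2/2-\Theta^3/6)Y+O(Y^2).
$$
Hence there are real numbers $\alpha_{ij}$ with $|\alpha_{ij}|\leq C^{i+j}$ such that, for large $x$,
$$
m(x)-x+\frac13=\sum_{i+j\geq1}\alpha_{ij}\left(\theta(x)-\frac13\right)^ix^{-j}=\int_0^\infty e^{-xt}\mu(t)\,dt,
$$
where $\mu=\sum\alpha_{ij}\,\rho^{*i}*1^{*j}$. Here and below $C$ denotes various constants. We have
$$
|\rho^{*i}*1^{*j}(t)|\leq\frac{|t|^{i+j-1}}{(i+j-1)!}
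$$
for $t\geq0$, and also in a convex complex neighbourhood of any interval $[0,T]$. So $\mu$ is real analytic on $[0,\infty)$ and $|\mu(t)|\leq Ce^{Ct}$. Moreover $\mu(0)=4/81-4/135>0$.

In particular $m^{(n)}(x)\to0$ as $x\to\infty$ for $n\geq2$. Starting from $\kappa$, Rolle's theorem shows that $m^{(n)}$ has a zero for each $n\geq3$. By Theorem \ref{thm:main} there is a largest one.

By Landau's theorem \cite[Chapter II, Theorem 5b]{W}, the Laplace transform of a nonnegative function is singular at its abscissa of convergence. If $\mu\geq0$, the representation would therefore hold for all $x>0$, contradicting $m'''(0.16)>0$. Hence
$$
\tau=\inf\{t>0:\mu(t)<0\}
$$
is positive and finite. Put $X_n=G_{n+1}/(n+1)$. For $n\geq2$ and $x=(n+1)/t$ larger than a fixed constant,
\begin{equation}\label{eq:PW}
\frac{(-1)^nx^{n+1}}{n!}\,m^{(n)}(x)=\E\,\mu(tX_n).
\end{equation}
The right-hand side tends to $\mu(t)$. So $\mu(t)<0$ implies $x_n>(n+1)/t$ for large $n$, and $\liminf x_n/n\geq1/\tau$.

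Now fix $t_0<\tau$ and let $0<t\leq t_0$. The contribution of the event $tX_n>\tau$ to (\ref{eq:PW}) is exponentially small in $n$, uniformly in $t$. On $[0,\tau]$ the function $\mu$ is nonnegative and has finitely many zeros, all positive and of finite order. For large $n$ we therefore have $\mu\geq n^{-C}$ at those points of $[0,\tau]$ whose distance from the zeros is at least $1/n$. Since $X_n\to1$ in probability and its density is $O(\sqrt n)$, the probability that $tX_n$ is such a point tends to $1$, uniformly in $t$. Thus, for large $n$, (\ref{eq:PW}) is positive for all $t\leq t_0$. This gives $\limsup x_n/n\leq1/\tau$. Lemma \ref{lemma:large} shows that $\tau\geq25/4$, and the last assertion follows from $x_n\to\infty$. \hfill $\square$

\begin{rem}
Lemma \ref{lemma:large} with $N=6$ extends Alzer's theorem: the differences of the sequence $m(j)$ satisfy $(-1)^n\Delta^nm(j)>0$ for all $j\geq1$ and $2\leq n\leq8$. On the other hand, no tail of the sequence $m(j)-j+1/3$ is completely monotonic. Otherwise Hausdorff's theorem, together with the fact that a signed measure on $[0,1]$ is determined by its moments, would give $\mu\geq0$.
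\end{rem}

The proof of Lemma \ref{lemma:large} uses three auxiliary results. They involve the normalized Laguerre polynomials
$$
\Lambda_k(a)=\frac1kL^{(1)}_{k-1}(a)=\sum_{i=0}^{k-1}\binom{k-1}{i}\frac{(-a)^i}{(i+1)!},\qquad k\geq1,
$$
and we set $\Lambda_0=1$. The zeros of $L^{(1)}_{k-1}$ exceed $j_{1,1}^2/(4k)$, where $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$; see \cite[Theorem 6.31.3]{S}. Consequently
\begin{equation}\label{eq:szego}
\Lambda_k(a)>0\quad\text{if } 0\leq ka\leq3.65 .
\end{equation}

\begin{lemma}\label{lemma:theta}
Let $N\geq3$, $x\geq4N/25$ and $\theta_k=(-x)^k\theta^{(k)}(x)/k!$. Then
$$
\frac4{135x}\geq\theta_0-\frac13\geq\theta_1\geq\theta_2\geq\cdots\geq0 .
$$
Furthermore $\theta_0<0.38$ and $\theta_0+\cdots+\theta_{N-1}<0.442$.
\end{lemma}

\begin{lemma}\label{lemma:exp}
Let $k\geq1$, and let $F=\sum F_jz^j$ satisfy $0\leq F_0\leq F_1\leq\cdots\leq F_k$. Write
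$$
e^{-F}=\sum\eps_jz^j,\qquad v_j=\eps_0+\cdots+\eps_j,\qquad w_j=v_0+\cdots+v_j .
$$
\begin{enumerate}
\item[(a)] If $w_0,\ldots,w_{k-1}\geq0$, then $\eps_1,\ldots,\eps_k\leq0$ and $-k\eps_k\geq F_kw_{k-1}$.
\item[(b)] If $kF_{k-1}\leq3.65$, then $w_0,\ldots,w_{k-1}>0$.
\item[(c)] Let $a=F_{\max(k-2,1)}$. If $F_1\leq1$ and $(k-2)a\leq3.65$, then
$$
-\eps_k\geq\eps_0\,a\left(\Lambda_k(a)-a\Lambda_{k-1}(a)^-\right).
$$
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:pq}
Put
$$
p(\sigma)=1-\frac{2\sigma}3+\frac{\sigma^2}9-\frac{\sigma^3}{162},\qquad
q(\sigma)=1-\frac\sigma2+\frac{\sigma^2}{18}-\frac{\sigma^3}{648}.
$$
If $N\geq3$ and $0\leq Na\leq\sigma\leq3.65$, then $\Lambda_k(a)\geq p(\sigma)$ for $k\leq N+2$, and $\Lambda_k(a)\geq q(\sigma)$ for $k\leq N+1$.
\end{lemma}

The polynomials $p$ and $q$ are decreasing on $[0,3.65]$. The zero of $p$ is $\sigma_0=6-\sqrt[3]{54}=2.220\ldots$, and
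$$
q(2.8)>0,\qquad q(3)=-1/24,\qquad q(3.65)>-0.16 .
$$

\medskip
{\it Proof of Lemma \ref{lemma:large}.}
We replace $x$ by $x(1-z)$ in (\ref{eq:theta}), deform the right-hand side from $0$ to its true value, and follow the signs of the Taylor coefficients in $z$.

Put $y=1/x$, so that $Ny\leq25/4$ and $y\leq25/12$. We work with real power series $f=\sum f_jz^j$ modulo $z^{N+3}$. We write $f\succeq0$ if all $f_j\geq0$, and $[f]_j=f_0+\cdots+f_j$. If $f,h\succeq0$, then $[fh]_j\leq[f]_j[h]_j$. If $f-f_0\succeq0$, then $e^f\succeq0$ and $[e^f]_j\leq e^{[f]_j}$. Let $Y=y/(1-z)$, so that $(Yf)_j=y[f]_j$.

Define a path of series, consisting of two segments, by
$$
\Theta=\begin{cases}
\lambda, & 0\leq\lambda\leq\theta_0,\\
\theta_0+(\lambda-\theta_0)\sum_{j\geq1}\theta_jz^j, & \theta_0\leq\lambda\leq\theta_0+1 .
\end{cases}
$$
A dot denotes $d/d\lambda$. By Lemma \ref{lemma:theta}, $\dot\Theta\succeq0$. For $z=0$, the first equation in (\ref{eq:ud}) has a unique solution $u_0\in[0,x\varphi(x)]$. By the implicit function theorem, (\ref{eq:ud}) determines series $u$ and $d$, continuous in $\lambda$ and smooth on each segment. At the end of the path, $d$ is the Taylor series of $x(1-z)-m(x(1-z))$, so that
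$$
-d_k=\frac{(-x)^km^{(k)}(x)}{k!},\qquad k\geq2 .
$$
It therefore suffices to prove that
\begin{equation}\label{eq:claim}
d_k<0\quad\text{for } 1\leq k\leq N+2 \text{ and all }\lambda>0 .
\end{equation}
This holds for small $\lambda$, since $d=\lambda-Y\lambda^2/2+O(\lambda^3)$. By continuity, it is enough to assume that $d_1,\ldots,d_{N+2}\leq0$ on an interval $[0,\lambda^*]$ with $\lambda^*>0$, and to deduce strict inequality at $\lambda^*$. From now on $\lambda\leq\lambda^*$.

Put $\Phi=Yu$, $g=u-d$, $F=\Phi-g$ and $K=1-e^{-u}$. Differentiating (\ref{eq:ud}) we obtain
\begin{equation}\label{eq:ode}
\dot u=e^g\dot\Theta,\qquad \dot d=e^{-F}\dot\Theta,\qquad \dot K=e^{-d}\dot\Theta,\qquad \dot F=Y(1-d)\dot u .
\end{equation}

\smallskip
{\it Step 1: positivity.} From $0\leq d_0\leq u_0$ and (\ref{eq:ode}) we get
$$
\Theta_0\leq u_0\leq-\log(1-\Theta_0)\leq-\log0.62<0.48 .
$$
Our assumption on $d$ gives $e^{-d}\succeq0$ and $1-d\succeq0$. Hence $K\succeq0$. Since $K_0<1$, it follows that $u=\sum_{i\geq1}K^i/i\succeq0$. Then $g\succeq0$, $\dot u\succeq0$ and $\dot F/Y\succeq0$. So the coefficients of $F$ increase with $\lambda$, and Lemma \ref{lemma:exp} applies to both $F$ and $\Phi$. As $\dot F_0\geq y(1-u_0)\dot u_0$, we also have
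\begin{equation}\label{eq:Fbounds}
y\left(\Theta_0-\Theta_0^2/2\right)\leq F_0\leq F_j\leq\Phi_j=y[u]_j .
\end{equation}

\smallskip
{\it Step 2: upper bounds.} We show by induction that
\begin{equation}\label{eq:ubound}
[u]_j\leq-\log(1-[\Theta]_j),\qquad 0\leq j\leq N .
\end{equation}
The case $j=0$ is in Step 1. Suppose that the bound holds for $j-1$, where $j\leq N$. By Lemma \ref{lemma:theta}, $[u]_{j-1}\leq-\log0.558<0.584$, and so $j\Phi_{j-1}\leq3.65$. Parts (b) and (a) of Lemma \ref{lemma:exp} give $y[d]_j=-(e^{-\Phi})_j\geq0$. Hence $[e^{-d}]_j\leq1$ along the path, and $[K]_j\leq[\Theta]_j$ by (\ref{eq:ode}). This implies (\ref{eq:ubound}). In particular,
\begin{equation}\label{eq:FN}
F_{N-1}\leq0.584\,y,\qquad NF_{N-1}\leq3.65 .
\end{equation}

We also need $F_1\leq1$. Put $U=[u]_1$. Since $\Phi_0\leq0.48\,y\leq1$, we have $[d]_1=e^{-\Phi_0}U\geq U/3$. By (\ref{eq:ode}),
$$
\dot U\leq e^{2U/3}[\dot\Theta]_1,\qquad \dot F_1\leq y(1-U/3)\dot U .
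$$
As $[\Theta]_1\leq2\theta_0-1/3<0.427$, the first inequality gives $U<0.51$. The second then gives $F_1\leq y(U-U^2/6)<0.48\,y\leq1$.

From here on, $\eps_j,v_j,w_j$ are the quantities of Lemma \ref{lemma:exp} for the series $F$, and $k$ is fixed with $1\leq k\leq N+2$.

\smallskip
{\it Step 3: the first segment.} Here $\dot d_k=\eps_k$. Put $b=-\log(1-\lambda)$ and $\sigma=25b/4$, so that $\sigma\leq3$. By (\ref{eq:Fbounds}) and (\ref{eq:ubound}), the number $a=F_{\max(k-2,1)}$ satisfies
$$
y(\lambda-\lambda^2/2)\leq a\leq yb\leq1,\qquad Na\leq\sigma .
$$
Lemmas \ref{lemma:exp}(c) and \ref{lemma:pq} give $-\eps_k\geq y\,\eps_0f(\lambda)$, where
$$
f(\lambda)=\begin{cases}
(\lambda-\lambda^2/2)\,p(\sigma), & \sigma\leq\sigma_0,\\
b\,\bigl(p(\sigma)-q(\sigma)^-\bigr), & \sigma\geq\sigma_0 .
\end{cases}
$$
Let $\lambda_0<1/3$ be the value of $\lambda$ at which $\sigma=\sigma_0$. Then $f>0$ on $(0,\lambda_0)$, so $d_k<0$ for $0<\lambda\leq\lambda_0$.

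For the remaining values we estimate the integral of $f$. We have
$$
(\lambda-\lambda^2/2)\,d\lambda=e^{-2b}\sinh b\,db\geq b(1-2b)\,db,
$$
and $d\lambda=e^{-b}db\leq0.71\,db$ for $\sigma\geq\sigma_0$. Integration of the polynomials gives
$$
\int_0^{2.2}\sigma(1-0.32\sigma)p(\sigma)\,d\sigma>0.425,\qquad \int_{\sigma_0}^3\sigma p(\sigma)\,d\sigma>-0.192,
$$
and $\int_{\sigma_0}^3\sigma q(\sigma)^-d\sigma\leq0.2\cdot3/24=0.025$. Thus, for $\lambda_0\leq\lambda\leq\theta_0$,
$$
\int_0^\lambda f\geq\left(\frac4{25}\right)^2(0.425-0.71\cdot0.217)>0.0069 .
$$
Since $\eps_0=e^{-F_0}$ decreases with $\lambda$, and $f$ changes sign only at $\lambda_0$, we conclude that
\begin{equation}\label{eq:first}
-d_k(\lambda)\geq y\,\eps_0(\lambda_0)\int_0^\lambda f\geq0.0069\,y\,\eps_0(\lambda),\qquad\lambda_0\leq\lambda\leq\theta_0 .
\end{equation}

\smallskip
{\it Step 4: the second segment.} Here $\eps_0$ is constant and
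$$
\dot d_k=\sum_{j=1}^k\theta_j\eps_{k-j}.
$$
Put $I=-d_k(\theta_0)$, so that $I\geq0.0069\,y\eps_0$ by (\ref{eq:first}). We show that $\dot d_k\leq2I/3$ at every point of this segment. Since the segment has length $1$, this gives $d_k\leq-I/3<0$ and completes the proof.

By (\ref{eq:FN}) and Lemma \ref{lemma:exp}, $w_0,\ldots,w_{N-1}>0$ and $\eps_1,\ldots,\eps_N\leq0$. So there are two cases.

Suppose first that $\eps_1,\ldots,\eps_{k-1}\leq0$. As the $\theta_j$ decrease, $\dot d_k\leq\theta_kv_{k-1}$, and we may assume that $v_{k-1}>0$. Then $v_0\geq\cdots\geq v_{k-1}>0$. Hence $w_0,\ldots,w_{k-1}>0$ and $w_{k-1}\geq kv_{k-1}$. For a point $\lambda'$ of the first segment we have
$$
e^{-F(\lambda')}=e^{-F}e^{F-F(\lambda')},\qquad F-F(\lambda')\succeq0,
$$
and therefore $w_j(\lambda')\geq w_j$ for $j\leq k-1$. Lemma \ref{lemma:exp}(a) and (\ref{eq:Fbounds}) now give
$$
-\eps_k(\lambda')\geq y(\lambda'-\lambda'^2/2)\,v_{k-1}.
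$$
Integrating, and using $\theta_0\geq1/3$, we get $I\geq\frac4{81}yv_{k-1}$. Consequently $\dot d_k\leq\frac4{135}yv_{k-1}\leq3I/5$.

In the remaining case, $k=N+2$ and $\eps_{N+1}>0$. By Lemma \ref{lemma:exp}(a) we must have $w_N<0$, and hence $v_N<0$. Thus
$$
\dot d_k\leq\theta_1\eps_{N+1}+\theta_kv_N\leq\theta_1\eps_{N+1}.
$$
We apply Lemma \ref{lemma:exp}(c) to $\eps_{N+1}$, with $a=F_{N-1}$. By (\ref{eq:FN}), (\ref{eq:szego}) and Lemma \ref{lemma:pq}, $\Lambda_N(a)>0$ and $\Lambda_{N+1}(a)>-0.16$. Since $\theta_1<0.047$,
$$
\dot d_k\leq0.047\cdot0.584\cdot0.16\,y\eps_0<0.0044\,y\eps_0<2I/3 .
$$
This proves (\ref{eq:claim}). \hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:theta}.}
By (\ref{eq:theta}), $x\theta_k=\E\rho(G_{k+1}/x)$ for $k\geq1$, and $x(\theta_0-1/3)=\E\rho(G_1/x)$. The chain of inequalities follows because $\rho$ decreases from $4/135$. We also see that $x(\theta(x)-1/3)$ increases with $x$. From (\ref{eq:def}) and the left-hand side of (\ref{eq:theta}),
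$$
\theta(x)=\sum_{j\geq0}\frac{x^j}{(x+1)_j}-\frac12\Gamma(1+x)e^xx^{-x},
$$
where $(x+1)_j=(x+1)\cdots(x+j)$. This gives $\theta(1/2)=0.3775\ldots$, and so
$$
\theta_0\leq\theta(0.48)\leq\frac13+\frac{25}{24}\cdot0.0443<0.38 .
$$
Next, by Jensen's inequality,
$$
\sum_{k<N}\theta_k=\frac13+\int_0^\infty\mathbb{P}(G_N>xt)\rho(t)\,dt=\frac12\,\E\,\xi(1+G_N/x)\leq\frac12\,\xi(29/4).
$$
For $t=29/4$ we have $V_-<0.001$ and $V_+<9.51$, whence $\xi(29/4)<0.884$. \hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:exp}.}
We have $k\eps_k=-\sum_{j=1}^kjF_j\eps_{k-j}$ and $w_{k-1}=\sum_{j=1}^kj\eps_{k-j}$. Hence
\begin{equation}\label{eq:rec}
-k\eps_k=F_kw_{k-1}-\sum_{j=1}^{k-1}j(F_k-F_j)\eps_{k-j},
\end{equation}
and (a) follows by induction.

For any $a$, write $\exp\sum_{i\geq1}(a-F_i)z^i=\sum c_iz^i$. The generating function of the Laguerre polynomials gives
\begin{equation}\label{eq:w}
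w_j=\eps_0\sum_{i=0}^jc_i\,(j-i+1)\Lambda_{j-i+1}(a).
\end{equation}
If $a=F_{k-1}$, then $c_0=1$ and $c_1,\ldots,c_{k-1}\geq0$. So (b) follows from (\ref{eq:szego}).

In (c) we may divide by $\eps_0$, that is, assume $F_0=0$. For $k=1,2$ the assertion follows from $-\eps_1=F_1$ and $-\eps_2=F_2-F_1^2/2$. Let $k\geq3$. Then $-\eps_k$ equals $F_k-F_1F_{k-1}$ plus a polynomial in $F_1,\ldots,F_{k-2}$. Since $F_1\leq1$, it does not increase when $F_{k-1}$ and $F_k$ are replaced by $a=F_{k-2}$. We make this replacement and put $\delta=\Lambda_{k-1}(a)^-$.

By (b) and (a), $\eps_1,\ldots,\eps_{k-2}\leq0$. By (\ref{eq:w}) and (\ref{eq:szego}),
$$
w_{k-2}\geq-(k-1)\delta,\qquad w_{k-1}\geq k\Lambda_k(a)-c_1(k-1)\delta,
$$
where $c_1=a-F_1\in[0,a]$. Formula (\ref{eq:rec}) for $k-1$ gives $\eps_{k-1}\leq a\delta$. The same formula for $k$ gives
$$
-k\eps_k\geq aw_{k-1}-c_1\eps_{k-1}\geq ka\bigl(\Lambda_k(a)-c_1\delta\bigr),
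$$
which proves (c). \hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:pq}.}
Since $p$ and $q$ decrease, we may take $\sigma=Na$. For $0\leq j\leq N+1$, the terms of the alternating sum defining $\Lambda_{j+1}(a)$ decrease in modulus from $i=4$ on. Therefore
$$
\Lambda_{j+1}(a)\geq C_j:=1-\frac{j}2a+\frac{j(j-1)}{12}a^2-\frac{j(j-1)(j-2)}{144}a^3 .
$$
For $j\leq N$ we have
$$
C_j-C_{j+1}=\frac a2\left(1-\frac{ja}3+\frac{j(j-1)a^2}{24}\right)\geq0 .
$$
Indeed, $ja<3$ if $j\leq2$, and the bracket is at least $(1-ja/6)^2$ if $j\geq3$. With $\nu=1/N$,
\begin{eqnarray*}
C_{N+1}&=&1-(1+\nu)\left(\frac\sigma2-\frac{\sigma^2}{12}\right)-(1-\nu^2)\frac{\sigma^3}{144},\\
C_N&=&1-\frac\sigma2+(1-\nu)\frac{\sigma^2}{12}-(1-\nu)(1-2\nu)\frac{\sigma^3}{144}.
\end{eqnarray*}
For $\sigma\leq3.65$ both expressions decrease in $\nu\in[0,1/3]$. At $\nu=1/3$ they equal $p(\sigma)$ and $q(\sigma)$. \hfill $\square$

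\medskip
{\it Proof of Lemma \ref{lemma:small}.}
Let $0<x\leq1/2$, and put
$$
s=\frac{\log2}x,\quad\chi=\frac x{1+x},\quad\ell(x)=\frac{\log\Gamma(1+x)}x,\quad r=e^{-s+\ell(x)},\quad\eta=\frac r{1+x}.
$$
We expand $m$ in powers of $r$. This series is familiar from the numerical inversion of the incomplete gamma function; see \cite{GST}.

\smallskip
{\it The function $\ell$.} The Weierstrass product yields the known formulas (compare \cite{VV})
\begin{equation}\label{eq:ell}
\ell(x)+\gamma=\sum_{j\geq2}\frac{(-1)^j\zeta(j)}jx^{j-1}=\int_1^\infty\frac{\lfloor t\rfloor}t\left(\frac1t-\frac1{t+x}\right)dt .
\end{equation}
Thus $\ell(x(1+z))=\ell(x)-\sum_{i\geq1}\ell_i(-z)^i$, where
$$
\ell_i=\int_1^\infty\frac{\lfloor t\rfloor}t\,\frac{x^i}{(t+x)^{i+1}}\,dt .
$$
The mean of $\lfloor t\rfloor/t$ over $[1,T]$ lies between $2/3$ and $1$ for every $T>1$, and the other factor decreases in $t$. Hence
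\begin{equation}\label{eq:elli}
\frac{2\chi^i}{3i}\leq\ell_i\leq\frac{\chi^i}i .
\end{equation}
In particular $e^{\ell(x)}/(1+x)$ decreases. Its values at $0$ and $0.32$ show that $\eta\leq0.57e^{-s}$, and that $\eta\leq0.54e^{-s}$ when $x\geq0.32$.

\smallskip
{\it The expansion of $m$.} Let $M(R)=\sum_{k\geq1}c_k(x)R^k$ be the inverse of
$$
M\mapsto\left(x\int_0^Me^{-t}t^{x-1}dt\right)^{1/x}.
$$
Then $m=M(r)$ and $RM'(R)=\sum_{j\geq0}M^{j+1}/(x+1)_j$. So $c_1=1$ and $c_2=1/(x+1)$. By induction, $c_k$ for $k\geq2$ is a linear combination, with positive constant coefficients, of products
$$
\frac1{(x+j_1)\cdots(x+j_{k-1})},\qquad 1=j_1\leq\cdots\leq j_{k-1}.
$$
If every factor $x+j$ is replaced by $1$, the differential equation becomes $RM'=M/(1-M)$, which is solved by the tree function. The sum of the coefficients is therefore $t_k=k^{k-1}/k!$, and $|c_k(x)|\leq t_k|1+x|^{1-k}$ for $\Re x>0$. Since $\eta<1/e$, the series $m=\sum c_kr^k$ converges locally uniformly in a complex neighbourhood of $(0,1/2]$, and may be differentiated term by term.

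For a term $\omega=r^k/\prod_\nu(x+j_\nu)$, where the product is empty if $k=1$, write
$$
\frac{\omega(x(1+z))}{\omega(x)}=\exp\left(a_1z-a_2z^2+a_3z^3-\cdots\right)=\sum_nQ_nz^n .
$$
Then $a_i=ks+k\ell_i-\frac1i\sum_\nu\bigl(x/(x+j_\nu)\bigr)^i$, and (\ref{eq:elli}) gives
\begin{equation}\label{eq:ai}
ks-(k-3)\frac{\chi^i}{3i}\leq a_i\leq ks+\max(k-1,1)\frac{\chi^i}i .
\end{equation}
We have $Q_2=a_1^2/2-a_2$ and
$$
Q_3=\frac{a_1^3}6-a_1a_2+a_3,\qquad Q_4=\frac{(a_1^2-6a_2)^2}{24}+a_1a_3-a_2^2-a_4 .
$$
For given $n$, let $A_k$ be the contribution of $c_kr^k$ to $x^nm^{(n)}(x)/(n!\,r)$. Then $A_1=Q_n$ and $A_2=\eta Q_n$, for the respective terms $\omega$. In general, $A_k$ is a combination of values of $Q_n$ with positive weights of sum at most $t_k\eta^{k-1}$. Put $B=\sum_{k\geq3}A_k$. In estimating $B$ we compare with geometric series, using $t_{k+1}/t_k=(1+1/k)^{k-1}$. Each resulting bound for the size of $B$ decreases in $s$ once the bound for $\eta$ is inserted, so it is evaluated at the left end point.

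When all $a_i$ are equal to $S$, the coefficients $Q_1,\ldots,Q_4$ become
$$
P_1=S,\quad P_2=\frac{S^2}2-S,\quad P_3=\frac{S^3}6-S^2+S,\quad P_4=\frac{S^2(6-S)^2}{24}-S .
$$
Below, $S=ks$.

\smallskip
{\it Proof of (i).} For $x\leq0.16$ and $k\geq2$, (\ref{eq:ai}) gives $a_1\geq k(s-0.05)$ and $a_2\leq k(s+0.01)$. So $a_1^2>6a_2$, and $Q_2,Q_3>0$. For $x\leq1/7$ and $k=1$ we have $a_1,a_3\geq s\geq4.85$ and $a_2\leq s+0.008$. Hence $Q_2>0$ and $Q_3\geq s(s^2/6-s+0.992)>0$.

\smallskip
{\it Proof of (ii).} At $x=0.16$ we have $s=4.332169\ldots$, and the power series in (\ref{eq:ell}) gives
$$
\ell=-0.45489\ldots,\quad\ell_1=0.113937\ldots,\quad\ell_2=0.007600\ldots,\quad\ell_3=0.000703\ldots
$$
For $k=1$ we get $a_1>4.4461$, $a_2<4.3398$ and $a_3>4.3328$, so $A_1>-0.315$. For $k=2$ we get $a_1>8.7542$, $a_2<8.6701$ and $a_3>8.6648$, so $Q_3>44.57$. As $\eta>0.00718$, it follows that $A_2>0.32$. We saw in the proof of (i) that $B>0$.

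\smallskip
{\it Proof of (iii).} Here $4.077\leq s\leq4.853$, $\chi\leq0.146$ and $\eta\leq0.00967$. For $k=1,2$ all $a_i$ are at least $S$, and
$$
a_1\leq S+0.146,\qquad a_2\leq S+0.011,\qquad a_3\leq S+0.002 .
$$
Thus $a_1a_3-a_2^2-a_4\leq-0.85S$. For $k=1$ we have $0<6a_2-a_1^2\leq7.91$, so $A_1\leq-0.85$. For $k=2$ we have $0<a_1^2-6a_2\leq38.83$, so $A_2\leq56\eta\leq0.55$. For $k\geq3$ we have $a_1^2a_2\geq a_2^2+2a_1a_3$, and so $Q_4\leq a_1^4/24$. Therefore
$$
B\leq\frac{(s+0.146)^4}{24}\cdot\frac{121.5\,\eta^2}{1-5.7\eta}\leq0.16 ,
$$
and $A_1+A_2+B<0$.

\smallskip
{\it Proof of (iv).} Here $2.166\leq s\leq4.078$, $\chi\leq0.243$ and $\chi s<0.6$. For $k=1,2$, (\ref{eq:ai}) gives
$$
Q_3\leq P_3(S)+\chi S\left(\frac S2-1\right)+\frac{\chi^2S}2+\frac{\chi^3}2 .
$$
Hence
$$
A_1\leq P_3(s)+0.3s-0.518,\qquad A_2\leq0.57e^{-s}\left(\frac43s^3-4s^2+3.2s-1.04\right).
$$
On our interval the first bound is convex, and the second is positive and increasing.

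For $k\geq3$ put $\bar s=s+1/4$. We have $k(s-0.09)\leq a_1\leq k\bar s$, $a_2\geq k(s-0.01)$ and $a_3\leq k^2\bar s/3$. The function $Q_3$ increases with $a_1$ in this range, and $s-0.01-1/3\geq\bar s^2/6$. So $Q_3\leq k^2(k-1)\bar s^3/6$, and
$$
B\leq\frac{\bar s^3}6\cdot\frac{27\eta^2}{1-4.75\eta}.
$$
Evaluation at the end points gives the following upper bounds. Each row has a negative sum.
\begin{center}
\begin{tabular}{c|ccc}
$s$ & $A_1$ & $A_2$ & $B$\\ \hline
$[2.166,3]$ & $-0.69$ & $0.25$ & $0.40$\\
$[3,4.078]$ & $-0.54$ & $0.35$ & $0.15$
\end{tabular}
\end{center}

\smallskip
{\it Proof of (v).} Here $1.444\leq s\leq2.167$, $\chi\leq0.325$ and $0.468\leq\chi s\leq0.526$. For $k=1,2$ we factor
$$
\sum_nQ_nz^n=(1+\chi z)\,e^{Sz/(1+z)}\sum_{j\geq0}b_j(-z)^j ,
$$
where $\sum b_jz^j=\exp\bigl(k\sum_{i\geq1}(\chi^i/i-\ell_i)z^i\bigr)$. By (\ref{eq:elli}), each $b_j$ lies between $0$ and the coefficient of $z^j$ in $(1-\chi z)^{-k/3}$. With $H_n=P_n(S)+\chi P_{n-1}(S)$ and $P_0=1$,
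$$
Q_4=H_4-b_1H_3+b_2H_2-b_3H_1+b_4 .
$$
In both cases $H_2>0$. For $k=1$ we have $H_3<0$ and $b_3H_1\leq0.015$. For $k=2$ we have $b_3H_1\leq0.08$, $b_1\leq0.217$ and $H_3\leq P_3(S)+1.052(S/2-1)$. The last expression is convex, negative for $s\leq2$, and less than $0.35$ throughout. Since $P_3(S)<0$,
$$
H_4\geq h_k(S):=P_4(S)+0.526\,k\,(S^2/6-S+1).
$$
It follows that
$$
A_1\geq h_1(s)-0.015,\qquad A_2\geq\eta\bigl(h_2(2s)-0.08\bigr)\quad\text{if } s\leq2,
$$
and the second bound holds for $s>2$ with $0.16$ in place of $0.08$. Both $h_1(s)$ and $h_2(2s)$ are concave on our interval, and they are bounded below as follows.
\begin{center}
\begin{tabular}{c|cccc}
$s$ & $1.444$ & $1.6$ & $1.85$ & $2.167$\\ \hline
$h_1(s)$ & $0.308$ & $0.373$ & $0.458$ & $0.505$\\
$h_2(2s)$ & $-0.047$ & $-0.374$ & $-1.123$ & $-2.376$
\end{tabular}
\end{center}
For $k\geq3$, (\ref{eq:ai}) gives
\begin{eqnarray*}
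&&a_1\geq S-0.109(k-3),\qquad a_2\leq S+0.053(k-1),\\
&&a_3\geq S-0.004(k-3),\qquad a_4\leq S+0.003(k-1).
\end{eqnarray*}
Therefore
$$
Q_4\geq a_1a_3-a_2^2-a_4\geq-S(0.219k+0.555)-0.003k(k-1)\geq-0.41k^2s,
$$
and so
$$
B\geq-0.41s\cdot\frac{13.5\,\eta^2}{1-3.17\eta}.
$$
Using $\eta\leq0.54e^{-s}$ we obtain the following lower bounds.
\begin{center}
\begin{tabular}{c|ccc}
$s$ & $A_1$ & $A_2$ & $B$\\ \hline
$[1.444,1.6]$ & $0.29$ & $-0.06$ & $-0.22$\\
$[1.6,1.85]$ & $0.35$ & $-0.14$ & $-0.17$\\
$[1.85,2.167]$ & $0.44$ & $-0.22$ & $-0.11$
\end{tabular}
\end{center}
Each row has a positive sum, which proves (v). \hfill $\square$

\end{document}
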